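# LIMIT SETS OF NEWTON'S SEQUENCES FOR SYSTEMS WITH CONSTANT RANK DERIVATIVES.

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that the steps of Newton's sequence for a real analytic system with constant rank derivatives tend to zero. Must the sequence settle on one least-square solution? We prove that it does if it has an accumulation point where $\alpha_1<1/2$, or more generally one where $-1$ is not an eigenvalue of the derivative of Newton's operator. The constant is optimal: for an explicit polynomial system with $\alpha_1=1/2$ on a circle of solutions, almost every sequence starting near the circle accumulates on all of it. For each $d$ we also construct a single polynomial system, with a $d$-dimensional torus of solutions, such that every nonempty compact connected subset of this torus is the limit set of some Newton sequence.

Subject Classification: 65H10, 37N30.

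Key words: Newton's Method, Constant Rank, Least-Square Solution, Limit Set.

## 1. Introduction.

Let $\mathbf E$ and $\mathbf F$ be real Euclidean spaces of dimensions $n$ and $m$. Consider an analytic map
$$f:U\subset\mathbf E\to\mathbf F$$
with Rank $Df(x)\le r$ on the open set $U$, and denote by $U_r$ the open set where the rank equals $r$. Following Ben-Israel [5], Newton's operator is defined through the Moore-Penrose inverse:
$$N_f(x)=x-Df(x)^\dagger f(x).$$
It is analytic on $U_r$. Its fixed points are the critical points of $F=\|f\|^2$. They are called least-square solutions, and form a set $V_{ls}$. When $r<n$, no point of $V_{ls}\cap U_r$ is isolated, because $f$ has fibers of dimension $n-r$ there.

The convergence of Newton's sequence $x_{k+1}=N_f(x_k)$ has been studied by means of the invariants of Dedieu and Shub [7]:
$$\alpha_1=\beta_1\gamma_1,\qquad \beta_1(f,x)=\|Df(x)^\dagger\|\,\|f(x)\|,$$
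$$\gamma_1(f,x)=\sup_{k\ge2}\left(\|Df(x)^\dagger\|\left\|\frac{D^kf(x)}{k!}\right\|\right)^{\frac1{k-1}}.$$

**Theorem 1.** *(Dedieu-Kim [6]) If $x_0\in U_r$ and $\alpha_1(f,x_0)\|Df(x_0)\|\,\|Df(x_0)^\dagger\|\le 1/48$, with $f$ defined on all of $\mathbf E$, then $\|x_{k+1}-x_k\|\le2^{-k}\|x_1-x_0\|$, and the sequence converges to a point of $V_{ls}$.*

Dedieu and Kim also bound the distance from $x_k$ to the solution set, under several hypotheses, one of which is $\alpha_1<1/2$ on the nearby solutions. Further criteria are given by Xu-Li [17] and Li-Hu-Wang [10]. Zeng [18] treats non-isolated zeros by truncating the rank. In these results the steps decay geometrically, so the existence of a limit is automatic.

We ask what remains when the rate is lost. *If Newton's sequence approaches the set $V_{ls}$, does it choose a solution? If it does not, what can its limit set be?* The limit set is the set of accumulation points. For a sequence in a compact subset of $U_r$, approaching $V_{ls}$ is equivalent to
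$$\|x_{k+1}-x_k\|\to0,\tag{1}$$
which is what the usual stopping test observes. One constraint is classical. Call a nonempty compact connected set a continuum.

**Theorem 2.** *(Ostrowski [14]) The limit set of a bounded sequence satisfying (1) is a continuum.*

For analytic cost functions one expects a single point. Absil, Mahony and Andrews [1] deduce this from the inequality of Łojasiewicz [11] for methods which decrease the cost sufficiently at each step. Newton's operator need not decrease $F$. Divergent Gauss-Newton iterations with line searches have been constructed by Mascarenhas [13]; here the step is always the full one.

To state the answer, we define for $x\in U_r$ the projected residual
$$p(x)=Df(x)Df(x)^\dagger f(x)$$
and the symmetric operator $S(x)$ on $\mathbf F$ given by
$$\langle S(x)a,b\rangle=-\left\langle f(x)-p(x),\,D^2f(x)\big(Df(x)^\dagger a,Df(x)^\dagger b\big)\right\rangle .$$
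At $\xi\in V_{ls}\cap U_r$ we have $p(\xi)=0$, hence
$$\|S(\xi)\|\le2\alpha_1(f,\xi).\tag{2}$$
On Im $Df(\xi)$, this operator is the shape operator of the image of $f$ in the normal direction $-f(\xi)$. Its role in the linear rate of convergence is well known, see Ramsin-Wedin [15]. Its $r$ eigenvalues on that space, together with $1$ repeated $n-r$ times, are the eigenvalues of $DN_f(\xi)$.

**Theorem 3.** *Let a Newton sequence satisfy (1) and have an accumulation point $\xi\in U_r$. Then $\xi\in V_{ls}$. If $-1$ is not an eigenvalue of $S(\xi)$, in particular if $\alpha_1(f,\xi)<1/2$, then*
$$\sum_k\|x_{k+1}-x_k\|<\infty\quad\text{and}\quad x_k\to\xi .$$

The set $V_{ls}$ may be singular at $\xi$, and $\xi$ may be a degenerate critical point or a saddle. If all eigenvalues exceed $-1$, then $F$ decreases near $\xi$ and the argument is essentially that of [1]. For the general case we replace $F$ by $F-\frac12\|p\|^2$.

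**Theorem 4.** *For almost every $b\in\mathbf F$ the following holds. Every Newton sequence for the system $f-b$ which satisfies (1) and has an accumulation point in $U_r$ converges.*

The constant $1/2$ cannot be improved, and the strict inequality is necessary.

**Theorem 5.** *For $(w,y)\in\mathbf C^2=\mathbf R^4$ put $u=\bar wy$ and*
$$f(w,y)=\Big(2|w|^2-2,\ \ 4u+4(i-3)|u|^2u,\ \ 1+8|u|^2\Big)\in\mathbf R\times\mathbf C\times\mathbf R .$$

1. *On $U=\{w\ne0\}$ the rank of $Df$ is $3$, and $V_{ls}$ is the circle $\mathbf T=\{|w|=1,\ y=0\}$ of global minimizers of $F$.*
2. *$\alpha_1(f,\xi)=1/2$ for every $\xi\in\mathbf T$.*
3. *For every starting point close enough to $\mathbf T$ with $y_0\ne0$, we have $d(x_k,\mathbf T)\to0$, while*
$$\arg w_{k+1}-\arg w_k\sim-\frac1{134\,k}.$$
*Thus (1) holds, $f(x_k)$ converges, and the limit set is the whole circle.*

Our main result says that, from this threshold on, there is no general restriction on limit sets besides Ostrowski's.

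**Theorem 6.** *For every $d\ge1$ and $\varepsilon>0$ there is a polynomial map $f:\mathbf R^{4d+5}\to\mathbf R^{3d+6}$, with* Rank $Df\le r=3d+5$, *such that:*

1. *The global minimizers of $F$ form a $d$-dimensional torus $\mathbf T\subset U_r$, on which $\alpha_1\le\frac12+\varepsilon$.*
2. *For every sequence $\xi_k\in\mathbf T$ with $\|\xi_{k+1}-\xi_k\|=o(1/k)$, there is a Newton sequence with*
$$\|x_k-\xi_k\|\to0 .$$
*Its starting point can be taken arbitrarily close to any given point of $\mathbf T$.*
3. *A nonempty subset of $\mathbf T$ is the limit set of a Newton sequence with $d(x_k,\mathbf T)\to0$ if and only if it is a continuum.*

The system is fixed, and only the starting point depends on the prescribed behavior. Every finite-dimensional metric continuum embeds in a torus, so the pseudo-arc, the solenoids and the Menger sponge all occur. In Theorem 6 the starting points are specially chosen and the degree of $f$ is not estimated. By Theorem 4, examples of this kind require exceptional right-hand sides. We make no claim about sequences whose accumulation points all have rank less than $r$.

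Several ideas behind the examples come from elsewhere. Oscillation at the eigenvalue $-1$ is known to make gradient descent drift along a manifold of minimizers, in the direction of decreasing sharpness: see Arora-Li-Panigrahi [2], Gan [8] and MacDonald-Vidal [12]. Our drift is a holonomy rather than a gradient. It is the effect by which a vibrating molecule with zero angular momentum can turn, described by Guichardet [9]. We steer it with a horseshoe of the anti-integrable type of Aubry-Abramovici [3]. The conclusion is analogous to the theorem of Paley and Weiss [16] on the partial sums of lacunary series.

Distance geometry, the motivating example of [6], illustrates both sides. The system $\|x_i-x_j\|=b_{ij}$ is invariant under rigid motions. Theorem 4 shows that, for almost all measurements $b_{ij}$, a Newton sequence with vanishing steps and an accumulation point of maximal rank determines a position of the molecule as well as its shape. The system of Theorem 5 is also invariant under a group of rotations. There the shape converges and the position turns forever.

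## 2. Proofs.

A superscript $+$ denotes the value of a quantity at $N_f(x)$. The letters $c$ and $C$ denote positive constants which may change from line to line. We put
$$\delta(x)=N_f(x)-x,\qquad W=F-\tfrac12\|p\|^2 .$$
These functions, like $p$ and $S$, are analytic on $U_r$. Since $\delta=-Df^\dagger p$ and $p=-Df\,\delta$, the norms of $\delta$ and $p$ are locally comparable.

**Lemma 1.** *In a neighborhood of $\xi\in V_{ls}\cap U_r$,*

1. $p^+=Sp+O(\|p\|^2)$,
2. $W^+-W=-\frac12\|p+Sp\|^2+O(\|p\|^3)$,
3. $\|\nabla W\|=O(\|p\|)$.

**Proof.** Let $q=f-p$, which is orthogonal to Im $Df(x)$. Taylor's formula gives
$$f^+=q+\tfrac12D^2f(x)(\delta,\delta)+O(\|p\|^3),$$
and therefore
$$F^+=F-\|p\|^2-\langle Sp,p\rangle+O(\|p\|^3).\tag{3}$$
Take a unit vector $b\in$ Im $Df(x)$ and put $e=Df(x)^\dagger b$. Then
$$Df^+e=b+D^2f(x)(\delta,e)+O(\|p\|^2).$$
As $p$ is Lipschitz, $p^+=O(\|p\|)$. The identity $\langle p^+,Df^+e\rangle=\langle f^+,Df^+e\rangle$ now yields
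$$\langle p^+,b\rangle=\langle q,D^2f(x)(\delta,e)\rangle+O(\|p\|^2)=\langle Sp,b\rangle+O(\|p\|^2).$$
The projections onto Im $Df(x)$ and Im $Df^+$ differ by $O(\|p\|)$. So the component of $p^+$ orthogonal to Im $Df(x)$ is $O(\|p\|^2)$, while that of $Sp$ is zero. This proves 1. Inserting 1 and (3) in the definition of $W$ gives 2. Finally $\nabla W=2Df^*p-Dp^*p$. □

**Lemma 2.** *Let $\xi\in V_{ls}\cap U_r$, and suppose that $-1$ is not an eigenvalue of $S(\xi)$. There are a ball $B$ centered at $\xi$ and constants $C,\kappa>0$ such that, whenever the consecutive iterates $x_j,\dots,x_{l-1}$ lie in $B$,*
$$\sum_{k=j}^{l-1}\|\delta(x_k)\|\le C\big(\|\delta(x_j)\|^\kappa+\|\delta(x_l)\|^\kappa\big).$$

**Proof.** Put $\omega=W-W(\xi)$. The Łojasiewicz inequality [11] states that $|\omega|^\theta\le C\|\nabla W\|$ near $\xi$, for some $0<\theta<1$. By Lemma 1.3,
$$|\omega|^\theta\le C\|p\|\tag{4}$$
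on a ball $B'$ centered at $\xi$. The operator $I+S$ is invertible near $\xi$, and $p(\xi)=0$. By Lemma 1 we can choose $B\subset B'$ so small that $N_f(B)\subset B'$ and, on $B$,
$$\omega-\omega^+\ge c\|p\|^2,\qquad\|p^+\|\le C\|p\| .$$
Let $\psi=\operatorname{sign}(\omega)|\omega|^{1-\theta}$. At a point of $B$ with $p\ne0$,
$$\psi-\psi^+\ge(1-\theta)\frac{\omega-\omega^+}{\max(|\omega|,|\omega^+|)^\theta}\ge c\|p\|\ge c\|\delta\| .$$
The inequality between the extreme terms is trivial when $p=0$. Sum it from $j$ to $l-1$, and bound $|\psi(x_j)|$ and $|\psi(x_l)|$ by (4), with $\kappa=(1-\theta)/\theta$. □

**Proof of Theorem 3.** By (1) and continuity, $\delta(\xi)=0$. Let $\rho$ be the radius of $B$. Choose $j$ so large that the right side in Lemma 2 is less than $\rho/2$ for every $l>j$, and such that $\|x_j-\xi\|<\rho/2$. By induction on $l$, all later iterates lie in $B$ and the remaining length is at most $\rho/2$. The sequence converges, and its limit must be $\xi$. The assertion about $\alpha_1$ follows from (2). □

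**Proof of Theorem 4.** By the rank theorem, $U_r$ is covered by countably many open sets on which $f=g\circ\pi$, with $\pi$ an analytic submersion and $g$ an analytic immersion of a ball of $\mathbf R^r$. Let $\xi$ be a least-square solution of $f-b$ in one of these sets, and let $u=\pi(\xi)$. The vector $\nu=b-g(u)$ is normal to Im $Dg(u)$. On that space $S(\xi)$ is the operator $S_{u,\nu}$ defined by
$$\langle S_{u,\nu}Dg(u)e,Dg(u)e'\rangle=\langle\nu,D^2g(u)(e,e')\rangle,$$
and it vanishes on the orthogonal complement.

The normal bundle of $g$ is a connected analytic manifold of dimension $m$. The analytic function $\det(I+S_{u,\nu})$ equals $1$ when $\nu=0$, so its zero set has measure zero. The image of this set under $(u,\nu)\mapsto g(u)+\nu$ also has measure zero. For $b$ outside the countable union of these images, Theorem 3 applies. □

The systems of Theorems 5 and 6 have a common form. Let $\mathbf G=\mathbf C^d\times\mathbf R^e$ and $x=(w,y)\in\mathbf C^d\times\mathbf G$. Define $s\in\mathbf R^d$ and $u\in\mathbf G$ by
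$$s_\nu=\tfrac12(|w_\nu|^2-1),\qquad u_\nu=\bar w_\nu y_\nu\qquad(1\le\nu\le d),$$
the $e$ real coordinates of $u$ being those of $y$. Let $h$ be a polynomial map on $\mathbf G$ with $Dh(0)$ injective, let $R>0$, and put
$$f=(Rs,\ h(u)),\qquad X(u)=Dh(u)^\dagger h(u),\qquad\mathbf T=\{s=0,\ u=0\}.\tag{5}$$
The rank of $Df$ is at most $3d+e$, with equality near the torus $\mathbf T$. The rotations $(w_\nu,y_\nu)\mapsto e^{i\theta_\nu}(w_\nu,y_\nu)$ preserve $f$ and act transitively on $\mathbf T$. Hence $\alpha_1$ is constant on $\mathbf T$.

**Lemma 3.** *Near $\mathbf T$, set*
$$\sigma_\nu=-\frac{s_\nu}{|w_\nu|^2},\qquad\omega_\nu=\frac{\operatorname{Im}(\bar u_\nu X_\nu)}{|w_\nu|^4+|u_\nu|^2},\qquad\zeta_\nu=\sigma_\nu-i\omega_\nu .$$
*Then*
$$w_\nu^+=(1+\sigma_\nu+i\omega_\nu)w_\nu,\qquad s_\nu^+=\tfrac12|\zeta_\nu w_\nu|^2,\qquad u_\nu^+=u_\nu-X_\nu-\zeta_\nu X_\nu-\zeta_\nu^2u_\nu .$$
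*The real coordinates of $u^+$ are those of $u-X$.*

**Proof.** The map $\pi=(s,u)$ is a submersion near $\mathbf T$, and Ker $D\pi$ is spanned by the vectors $(iw_\nu,iy_\nu)$. Since $Df$ is $D\pi$ followed by an injective map, the step is characterized by
$$D\pi\,\delta=-(s,X),\qquad\delta\perp\text{Ker }D\pi .$$
Drop the index $\nu$, and write the components of the step as $\delta_w=(\sigma+i\omega)w$ and $\delta_y$, with $\sigma$ and $\omega$ unknown. The conditions become
$$\sigma|w|^2=-s,\qquad\bar w\delta_y=-X-\zeta u,\qquad\omega|w|^2+\operatorname{Im}(\bar y\delta_y)=0 .$$
As $|w|^2\bar y\delta_y=\bar u\,\bar w\delta_y$, they give the stated values of $\sigma$ and $\omega$. Both $s$ and $u$ are quadratic, so $s^+=\frac12|\delta_w|^2$ and $u^+=u-X+\overline{\delta_w}\,\delta_y$. □

We write $z=(\arg w_\nu)_\nu\in\mathbf R^d$. Along a sequence we lift it by the rule
$$z_\nu^+-z_\nu=\arctan\frac{\omega_\nu}{1+\sigma_\nu}.$$

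**Lemma 4.** *Let $\lambda=i-3$, $t=|u|^2$ and $h(u)=(4u(1+\lambda t),\,1+8t)$ for $u\in\mathbf C$. Then $Dh$ is injective everywhere, $\|h\|^2$ has no critical point other than its global minimum $u=0$, and*
$$X(u)=(\rho_1+i\rho_2)u,\qquad\rho_1=2-142t^2+O(t^3),\qquad\rho_2=-4t+O(t^2).$$

**Proof.** We have
$$Dh(u)u=(4u(1+3\lambda t),\,16t),\qquad Dh(u)(iu)=(4iu(1+\lambda t),\,0).$$
These vectors are independent for $u\neq0$, and $Dh(0)$ is injective. Also $\frac d{dt}\|h\|^2=16(2-4t+30t^2)>0$.

Put $A=|1+\lambda t|^2$ and $\mu=\mu_1+i\mu_2=(1+3\lambda t)/(1+\lambda t)$. The real numbers $\rho_1,\rho_2$ minimize
$$16tA\,|\rho_1\mu+i\rho_2-1|^2+(16t\rho_1-1-8t)^2 .$$
Therefore $\rho_2=-\mu_2\rho_1$ and $\rho_1=(A\mu_1+1+8t)/(A\mu_1^2+16t)$. Now
$$A\mu=1-12t+30t^2+2it,\qquad A|\mu|^2=1-18t+90t^2 .$$
This gives $\mu_2=2t+O(t^2)$ and
$$\rho_1=\frac{2-4t+30t^2}{1-2t+86t^2+O(t^3)}=2-142t^2+O(t^3).\qquad\square$$

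We shall use Banach's theorem [4]: on a Euclidean space, the norm of a symmetric multilinear map equals the supremum on the unit sphere of the norm of the associated homogeneous polynomial.

**Proof of Theorem 5.** The system is (5) with $d=1$, $e=0$, $R=4$ and the map $h$ of Lemma 4. Since $(s,u)$ is a submersion on $U$, that lemma gives assertion 1.

For assertion 2 take $\xi=(1,0)$. Then $\|f(\xi)\|=1$ and $Df(\xi)(\dot w,\dot y)=(4\operatorname{Re}\dot w,4\dot y,0)$, so $\beta_1=\|Df(\xi)^\dagger\|=1/4$. Let $f_k$ be the part of degree $k$ of $f(1+\dot w,\dot y)$. Put $a=|\dot w|$ and $b=|\dot y|$, with $a^2+b^2=1$. Expanding $u=\dot y(1+\overline{\dot w})$, we find
$$\|f_2\|^2=4a^4+16a^2b^2+64b^4\le64,\qquad\|f_3\|^2\le b^4(160b^2+256a^2)\le256,$$
$$\|f_4\|\le12\sqrt{10}\,ab^3+8a^2b^2<32,\qquad\|f_5\|\le12\sqrt{10}<64,\qquad\|f_6\|\le4\sqrt{10}<128 .$$
Thus $\|f_k\|\le2^{k+1}$ for all $k\ge2$, with equality for $k=2$ and $b=1$. Hence $\gamma_1=2$ and $\alpha_1=1/2$.

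For assertion 3, Lemmas 3 and 4 give $\omega=-4t^2(1+O(t+|s|))$ and
$$u^+=u\Big(-1+142t^2+i\big(4t+O(t^2)\big)+O(t^3+|s|)\Big).$$
Consequently
$$t^+=t\big(1-268t^2+O(t^3+|s|)\big),\qquad|s^+|\le C(s^2+t^4),\tag{6}$$
$$z^+-z=-4t^2\big(1+O(t+|s|)\big).\tag{7}$$
Choose $C_1$ large, then $\epsilon$ small. By (6), the quantity $\log t+C_1|s|$ decreases by at least $t^2$ at each step in the region
$$0<te^{C_1|s|}\le\epsilon,\qquad|s|\le\epsilon .$$
This region is invariant, and $t^+\ge t/2$ in it. It follows that $t_k\to0$, and then that $s_k\to0$.

The ratio $\varrho=|s|/t^3$ satisfies $\varrho^+\le8C(|s|\varrho+t)$, so it also tends to zero. Now (6) gives $t_{k+1}^{-2}-t_k^{-2}\to536$, whence $t_k^2\sim1/(536k)$. By (7), $z_{k+1}-z_k\sim-1/(134k)$. These increments tend to zero and their sum diverges, so every point of the circle is an accumulation point. □

To prove Theorem 6, we first show that the direction of a vanishing oscillation can follow any polynomial vector field, while the area it sweeps out moves the sequence along $\mathbf T$.

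Take $\mathbf H=\mathbf C^d\times\mathbf R^4$ and $\mathbf G=\mathbf H\times\mathbf R$, so that $e=5$. Write $u=(u',u_0)$. Let $Y$ be a polynomial vector field on $\mathbf H$ of degree at most $2L$, with $L\ge1$. Define
$$q(u)=u_0^{2L+1}\,Y(u'/u_0),\qquad\phi(u)=\left(u'-\frac{q(u)}{4L},\ \ u_0+\frac{u_0^{2L+3}}{4L+4}\right),$$
$$G(u)=\sum_{j=0}^{2L+2}\left(-\frac{\|u\|^2}4\right)^j,\qquad g(u)=\Big(G(u)u,\ \ 1+\tfrac12G(u)\|u\|^2\Big).$$
Here $q$ is a homogeneous polynomial of degree $2L+1$, divisible by $u_0$. From now on $f$ is the system (5) with
$$h(u)=g(R\phi(u)).\tag{8}$$

**Lemma 5.**

1. *The set of global minimizers of $F$ is $\mathbf T$.*
2. *On $\mathbf T$, $\alpha_1\to1/2$ as $R\to\infty$.*
3. *For fixed $R$, the components of $X=(X',X_0)$ are*
$$X'=2u'+q(u)+O(\|u\|^{4L+1}),\qquad X_0=2u_0-u_0^{2L+3}+O(\|u\|^{4L+5}).$$

**Proof.** With $\beta=(1+\|u\|^2/4)^{-1}$ we have $G=\beta\big(1+(\|u\|^2/4)^{2L+3}\big)>0$. So $\|g\|\ge1$, with equality only at $0$. Also $\phi$ vanishes only at $0$. This proves 1.

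Let $\xi\in\mathbf T$ be the point with all $w_\nu=1$. The invariant $\alpha_1$ is unchanged by a homothety of $\mathbf E$, so we may compute it at $0$ for the polynomial $x\mapsto f(\xi+x/R)$. Its degree is bounded and its linear part does not depend on $R$. As $R\to\infty$, it converges coefficientwise to $(w,y)\mapsto(\operatorname{Re}w,\,g(y))$. Each nonzero homogeneous part of $g$ of degree $k\ge1$ has norm $2^{1-k}$. For the limit, therefore, $\beta_1=1$ and $\gamma_1=1/2$. This proves 2.

The map $g$ differs by $O(\|u\|^{4L+7})$ from $g_*=(\beta u,\,3-2\beta)$, a stereographic parametrization of a unit sphere. It satisfies $Dg_*^*Dg_*=\beta^2I$ and $\|g_*\|^2=9-8\beta$. Hence $Dg_*^*g_*=2\beta^2u$ and $Dg_*^\dagger g_*=2u$. It follows that
$$X=2D\phi^{-1}\phi+O(\|u\|^{4L+6}).$$
Euler's identity gives $D\phi(u)u-\phi(u)=\frac12(-q,\,u_0^{2L+3})$, so that
$$2D\phi^{-1}\phi=2u-D\phi^{-1}(-q,\,u_0^{2L+3}).$$
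Finally $D\phi=I+O(\|u\|^{2L})$, and the last component of $\phi$ depends only on $u_0$, with derivative $1+O(u_0^{2L+2})$. This proves 3. □

For $u_0\ne0$ we introduce
$$\tau=\frac1{2u_0^2},\qquad v=\frac{u'}{u_0}\in\mathbf H,\qquad A(v)=\big(\operatorname{Im}(\bar v_\nu Y_\nu(v))\big)_{1\le\nu\le d}.$$

**Lemma 6.** *Let $\mathcal K\subset\mathbf H$ be compact. If $v\in\mathcal K$, $\tau$ is large enough and $\|s\|\le\tau^{-L-1}$, then $\|s^+\|\le(\tau^+)^{-L-1}$ and, uniformly,*
$$\tau^+-\tau=(2\tau)^{-L}\big(1+O(1/\tau)\big),\tag{9}$$
$$\frac{v^+-v}{\tau^+-\tau}=Y(v)+O(1/\tau),\qquad\frac{z^+-z}{\tau^+-\tau}=\frac{A(v)}{2\tau}+O(1/\tau^2).$$

**Proof.** Put $t=|u_0|$, so that $\|u\|=O(t)$. Lemmas 3 and 5.3 give
$$\sigma=O(t^{2L+2}),\qquad\omega=t^{2L+2}A(v)+O(t^{2L+4}).$$
Hence $s^+=O(t^{4L+4})$ and $z^+-z=t^{2L+2}A(v)+O(t^{2L+4})$. The same lemmas give
$$u_0^+=-u_0\big(1-t^{2L+2}+O(t^{2L+4})\big),$$
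$$(u')^+=-u_0\big(v+t^{2L}Y(v)+O(t^{2L+2})\big).$$
The assertions follow, since $t^2=1/(2\tau)$. □

Start a Newton sequence with $s=0$ and $\tau$ large. Interpolate its values of $v$ and $z$ linearly in $\tau$. As long as $v$ stays in $\mathcal K$, the resulting polygon depends continuously on the starting point and satisfies, away from its vertices,
$$\frac{dv}{d\tau}=Y(v)+O(1/\tau),\qquad\frac{dz}{d\tau}=\frac{A(v)}{2\tau}+O(1/\tau^2).\tag{10}$$

We now choose $Y$. Name the four real coordinates of $\mathbf H$ as $\kappa\in\mathbf R^2=\mathbf C$, $a$ and $b_0$. Put
$$b=(b_0,v_1,\dots,v_d),\qquad\eta=(a,b),\qquad v=(\kappa,\eta).$$
Let $B$ be the closed unit ball in the variable $b$. Define
$$J_\mu=[\mu-\tfrac14,\mu+\tfrac14],\qquad Q_\mu=J_\mu\times B\qquad(1\le\mu\le4d),$$
and let $Q$ be the union of the $Q_\mu$. Choose vectors $\mathbf e_1,\dots,\mathbf e_{4d}\in\mathbf R^d$ so that each standard basis vector, and the opposite of each, occurs exactly twice.

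**Lemma 7.** *There is a polynomial map $Z(\kappa,\eta)$ such that the solutions of*
$$\frac{d\eta}{d\varphi}=Z(e^{2\pi i\varphi},\eta),\qquad\eta(0)\in Q,$$
*exist on $[0,1]$ and have the following properties. Write $P=(P_a,P_b)$ for the time-one map, and let $E:Q\to\mathbf R^d$ have components $\int_0^1\operatorname{Im}(\bar v_\nu\,dv_\nu/d\varphi)\,d\varphi$. On each $Q_\mu$:*

1. *$\|P_b\|\le1/2$.*
2. *$P_a\le-1$ on one of the faces $a=\mu\pm\frac14$, and $P_a\ge4d+2$ on the other.*
3. *Denoting by $\Delta$ the difference between the values at two points of $Q_\mu$,*
$$|\Delta a|\le\tfrac18(|\Delta P_a|+\|\Delta b\|),\qquad\|\Delta P_b\|\le\tfrac18(|\Delta a|+\|\Delta b\|).$$
4. *$E$ is Lipschitz and $\|E-\mathbf e_\mu\|\le1/(2\sqrt d)$.*

**Proof.** We first construct a smooth field. Let $M=100d$, and let $\mathbf e:\mathbf R\to\mathbf R^d$ be smooth and equal to $\mathbf e_\mu$ on $J_\mu$. Perform the following motions in succession:

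- Translate each $v_\nu$ by half the $\nu$-th component of $\mathbf e(a)$, then by $i$, then by the opposites of these two numbers in the same order.
- Rotate $(a,b_0)$ to $(-b_0,a)$.
- Contract $\eta$ radially by the factor $1/M$.
- Apply the shear which adds $M\sin(\pi Mb_0)$ to $a$.

These are seven time-one maps of complete smooth vector fields. Multiply these fields by bump functions of $\varphi$ of integral one, supported in consecutive subintervals of $(0,1)$, and add them. We obtain a smooth periodic field with
$$P(a,b_0,v_1,\dots,v_d)=\Big(M\sin\pi a-\frac{b_0}M,\ \frac aM,\ \frac{v_1}M,\dots,\frac{v_d}M\Big).$$
The four translations describe a rectangle, and $\oint\operatorname{Im}(\bar v_\nu\,dv_\nu)$ is twice its signed area. The other motions contribute nothing. Thus $E=\mathbf e(a)$.

On $Q_\mu$ we have $|\partial_aP_a|>2M$, $\|\partial_bP_a\|\le1/M$ and $\|DP_b\|\le1/M$. Also $\|P_b\|\le(4d+2)/M$. On the two faces, $M\sin\pi a$ takes the values $\pm M/\sqrt2$. So all the required inequalities hold with room to spare, and survive a small $C^1$ perturbation of the field. Approximate it by a polynomial in $(\kappa,\eta)$, in the $C^1$ norm on the product of the unit circle with a large ball. □

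We define the system (8) by
$$Y(\kappa,\eta)=\big((2\pi i+1-|\kappa|^2)\kappa,\ Z(\kappa,\eta)\big),$$
with $R$ so large that $\alpha_1\le\frac12+\varepsilon$ on $\mathbf T$. Fix a large integer $j_0$ and an initial value of $z$. For $\lambda\in[0,4d+1]$, consider the Newton sequence starting at
$$s=0,\qquad u_0=(2j_0)^{-1/2},\qquad\kappa=1,\qquad\eta=(\lambda,0).$$
Along its polygon write $\kappa=|\kappa|e^{2\pi i\varphi}$, with $\varphi=j_0$ initially. Let $\eta^j=(a^j,b^j)$ and $z^j$ be the values of $\eta$ and $z$ when $\varphi=j$.

**Lemma 8.** *Let $j_0$ be large enough, and suppose that $\eta^{j_0},\dots,\eta^j\in Q$. Then $\eta^{j+1}$ and $z^{j+1}$ are defined, depend continuously on $\lambda$, and satisfy*
$$\eta^{j+1}=P(\eta^j)+O(1/j),\qquad z^{j+1}=z^j+\frac{E(\eta^j)}{2j}+O(j^{-3/2}).$$
*For $j\le\varphi\le j+1$, the vector $v$ is bounded, $\tau=j+O(\log j)$ and $z=z^j+O(1/j)$. The constants do not depend on $j_0$, $j$ or $\lambda$.*

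**Proof.** Take for $\mathcal K$ the product of the disc $|\kappa|\le2$ and a ball containing the $1$-neighborhood of all the trajectories of Lemma 7. While $v\in\mathcal K$ and $|\kappa|\geq1/2$, (10) gives
$$\frac{d|\kappa|}{d\tau}=(1-|\kappa|^2)|\kappa|+O(1/\tau),\qquad\frac{d\varphi}{d\tau}=1+O(1/\tau).$$
The first equation preserves the inequality $\big||\kappa|-1\big|\le C/\tau$, for a suitable $C$ and large $j_0$. The second shows that $\varphi$ is strictly increasing, that $\tau\ge\varphi/2$ and that $\tau=\varphi+O(\log\varphi)$. With $\varphi$ as time, (10) becomes
$$\frac{d\eta}{d\varphi}=Z(e^{2\pi i\varphi},\eta)+O(1/\varphi),\qquad\frac{dz}{d\varphi}=\frac{A(e^{2\pi i\varphi},\eta)}{2\varphi}+O(\varphi^{-3/2}).$$
By Gronwall's inequality, on $[j,j+1]$ the path $\eta$ stays within $O(1/j)$ of the exact solution issued from $\eta^j$. In particular $v$ cannot leave $\mathcal K$. Integration gives the estimates. Continuity follows from that of the polygon and from $d\varphi/d\tau\ge1/2$. □

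**Lemma 9.** *Let $\gamma^j\in\mathbf R^d$ satisfy $\gamma^{j+1}-\gamma^j=o(1/j)$. If $j_0$ is large enough, there is a $\lambda$ for which all the $\eta^j$ lie in $Q$ and $z^j-\gamma^j\to0$.*

**Proof.** We construct nested compact intervals $I_j$, starting with $I_{j_0}=[0,4d+1]$, and indices $\mu_j$, such that:

- for $\lambda\in I_j$, we have $\eta^l\in Q_{\mu_l}$ when $j_0\le l<j$, and $b^j\in B$;
- $a^j(I_j)$ contains $[0,4d+1]$.

Given $I_j$, let $\lambda_j$ be its left endpoint. Among the signed basis vectors, choose one having the largest scalar product with $\gamma^j-z^j(\lambda_j)$. It equals $\mathbf e_\mu$ for two indices $\mu$. For each of them, $I_j$ has a subinterval which $a^j$ maps onto $J_\mu$, endpoints to endpoints. These two subintervals are disjoint. Let $I_{j+1}$ be the shorter one and $\mu_j$ its index. Lemmas 7.1, 7.2 and 8 give the required properties at stage $j+1$. The lengths are at least halved at each stage, so the intervals shrink to a point $\lambda_*$.

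We claim that
$$z^j(\lambda_j)-z^j(\lambda_*)\to0.\tag{11}$$
For fixed $j$ and $l\le j$, let $\Delta$ denote the difference between the values at $\lambda_j$ and at $\lambda_*$. Put $D_l=|\Delta a^l|+\|\Delta b^l\|$. These numbers are uniformly bounded. Lemmas 7.3 and 8 give
$$D_l\le\tfrac18(D_{l-1}+D_l+D_{l+1})+C/l\qquad(j_0<l<j).$$
Fix $l_0$ with $j_0<l_0<j$, and put $\Sigma=\sum_{l=l_0}^{j-1}D_l/l$. Replacing $D_l$ by $D_{l\pm1}$ changes this sum by $O(1/l_0)$. Hence $\Sigma\le\frac38\Sigma+C/l_0$, and $\Sigma\le C/l_0$. Since $E$ is Lipschitz on each $Q_\mu$, Lemma 8 yields
$$\|z^j(\lambda_j)-z^j(\lambda_*)\|\le\|z^{l_0}(\lambda_j)-z^{l_0}(\lambda_*)\|+Cl_0^{-1/2}.$$
Letting $j\to\infty$ and then $l_0\to\infty$ proves (11).

Now take $\lambda=\lambda_*$ and put $\chi_j=\gamma^j-z^j$. By (11) and the choice of $\mu_j$,
$$\langle\mathbf e_{\mu_j},\chi_j\rangle\ge\frac{\|\chi_j\|}{\sqrt d}-o(1).$$
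Also $\chi_{j+1}=\chi_j-E(\eta^j)/(2j)+o(1/j)$. Using Lemma 7.4, we obtain
$$\|\chi_{j+1}\|^2\le\|\chi_j\|^2-\frac1j\left(\frac{\|\chi_j\|}{2\sqrt d}-o(1)\,(1+\|\chi_j\|)\right).$$
Fix $\epsilon>0$. For large $j$, the square $\|\chi_j\|^2$ decreases by at least $\epsilon/(4j\sqrt d)$ whenever $\|\chi_j\|\ge\epsilon$. The harmonic series diverges and $\chi_{j+1}-\chi_j\to0$. Therefore $\limsup\|\chi_j\|\le\epsilon$. □

**Proof of Theorem 6.** The system has $4d+5$ unknowns and $3d+6$ equations. Assertion 1 follows from Lemma 5.

For assertion 2, lift the angles of the $\xi_k$ to a sequence in $\mathbf R^d$ with increments $o(1/k)$. Let $\gamma$ be the piecewise affine path which passes through the $k$-th of these points at time $\log k$. Its speed tends to zero. We may therefore apply Lemma 9 to
$$\gamma^j=\gamma\big((L+1)\log j\big).$$
Along the resulting Newton sequence, $\tau\to\infty$ and $v$ is bounded. Hence $s\to0$ and $u\to0$, that is, $d(x_k,\mathbf T)\to0$.

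By (9), $\tau_k^{L+1}\sim(L+1)2^{-L}k$. If $x_k$ corresponds to a time $\varphi\in[j,j+1]$, then $\tau_k\sim j$, so that
$$(L+1)\log j=\log k+O(1).$$
Since the speed of $\gamma$ tends to zero, $\gamma^j-\gamma(\log k)\to0$. Lemmas 8 and 9 now show that the angles of $x_k$ and $\xi_k$ differ by $o(1)$. Thus $\|x_k-\xi_k\|\to0$. The initial value of $z$ is arbitrary and $j_0$ is arbitrarily large, which gives the statement about starting points.

For assertion 3, a Newton sequence with $d(x_k,\mathbf T)\to0$ is bounded and satisfies (1). Its limit set is a continuum by Theorem 2.

Conversely, let $\mathcal C\subset\mathbf T$ be a continuum. For each $l$, choose a finite chain of points of $\mathcal C$, with consecutive distances at most $1/l$, which passes within $1/l$ of every point of $\mathcal C$. Connectedness allows us to begin each chain where the preceding one ends. Concatenate the chains, and join consecutive points by shortest geodesics of $\mathbf T$, each traversed in unit time. The speed of this path tends to zero, and its limit set is $\mathcal C$. Its positions $\xi_k$ at the times $\log k$ have the same limit set and satisfy $\|\xi_{k+1}-\xi_k\|=o(1/k)$. Assertion 2 provides the required Newton sequence. □
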